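# Optimal Error Exponents for Statistical Classification of Continuous Sequences with Distribution Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A testing sequence must be matched to one of $M$ training sequences. All distributions are unknown, but the testing distribution has squared maximum mean discrepancy (MMD) at most $D_2$ from the correct training distribution and at least $D_1$ from the others. Zhu and Zhou gave achievable error exponents for fixed-length, sequential and two-phase tests, with and without a null hypothesis, and asked for converse results. We improve their exponents for all parameter values. We also determine the optimal worst-case exponents exactly in all six settings, whenever the training sequences are at least as long as the testing sequence and $D_1+D_2$ is at most the maximum of the kernel. Each theorem holds in a wider range than this. The optimal exponents are given by explicit convex programs over Bernoulli distributions, and the optimal fixed-length tests use a weighted version of the MMD.

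## I. Introduction

For two known distributions, the best error exponents are classical, both for fixed-length tests [3] and for sequential tests [4]. Lalitha and Javidi [5] showed that tests with two possible sample sizes interpolate between these cases.

In statistical classification, the distributions are replaced by training sequences. On finite alphabets, Gutman [6] found optimal fixed-length tests. Sequential tests were studied in [7]–[9], two-phase tests in [10], and mismatch between training and testing distributions in [11]. These analyses use the method of types.

For continuous sequences, Li *et al.* [2] analyzed a nearest-neighbor test based on the MMD [12]. Zhu and Zhou [1] extended the analysis to unequal lengths, to sequential and two-phase tests, and to a null hypothesis. Their exponents have order $(D_1-D_2)^2$, and bounds of the same form appear in recent work on outlier testing [13]. Gerber *et al.* [14] showed that, for bounded densities, a sample size of order $\log(1/\beta)/\mathrm{MMD}^2$ gives error probability $\beta$, with an unspecified constant. Exact exponents of kernel tests are known for two-sample testing at a fixed significance level [15], and MMD uncertainty sets with given centers were treated in [16]. None of these works identifies the best exponent that can be guaranteed from $D_1$ and $D_2$. Converse results are the first open problem listed in [1].

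### A. Main Contributions

Let $\alpha$ be the ratio of training length to testing length, and let $K_0$ be the maximum of the kernel. Without the null hypothesis, we find the optimal exponents of the three test designs (Theorems 1–3). With it, we find the full regions of achievable misclassification and false alarm exponents (Theorems 4–6). All six results are exact when
$$\alpha\ge1\quad\text{and}\quad D_1+D_2\le K_0. \tag{1}$$
For all other parameters we still improve on [1]. For every $\alpha$, the ratio of our upper and lower bounds on the exponents in Theorems 1–3 tends to one as $D_1\to0$.

The proofs show that mixtures of two distant narrow bumps are least favorable. Binary distributions are known to be extremal for divergences between two distributions at a given total variation distance [17], [18], and they are used in minimax lower bounds for kernel mean embeddings [19]. A classification error, however, involves two different witness functions, one of which depends on the data. The key steps are inequalities (17) and (21), which show that having two witnesses does not lower the exponent. We handle the dependence on the data by turning a regret bound [20] into a tail bound, an idea taken from [21], [22].

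### B. Organization of the Rest of the Paper

Section II states the problem. Sections III and IV give the results without and with the null hypothesis. Section V evaluates the exponents in an example, and Section VI lists what remains open. The proofs are in the appendices.

### Notation

Logarithms are natural, $[M]=\{1,\dots,M\}$, and $Pf=\int f\,dP$. We write $D(\cdot\|\cdot)$ for relative entropy and $d(x'\|x)$ for its value on two Bernoulli distributions. The binary Bhattacharyya distance is
$$B(x,y)=-\log\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)=\tfrac12\min_{\bar x}\{d(\bar x\|x)+d(\bar x\|y)\}. \tag{2}$$
Both $d$ and $B$ are jointly convex and lower semicontinuous.

## II. Problem Formulation

### A. Simple Case

Fix $M\ge2$ and $\alpha>0$. At time $n$ we have $n$ i.i.d. testing samples from $Q$ and, for each $j\in[M]$, $N=\lceil\alpha n\rceil$ i.i.d. training samples from $P_j$. The sequences are independent and take values in a Euclidean space. Their empirical distributions are $\hat Q$ and $\hat P_j$, and we put $\theta=(Q,P_1,\dots,P_M)$.

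Fix $0\le D_2<D_1<2K_0$. Hypothesis $\mathrm H_i$ states that $\theta$ belongs to
$$\Theta_i=\{\theta:\ \mathrm{MMD}^2(Q,P_i)\le D_2,\ \ \mathrm{MMD}^2(Q,P_j)\ge D_1\text{ for all }j\ne i\}.$$
In [1], $Q$ lies in an uncertainty set around $P_i$, and $D_1,D_2$ are the resulting inter-cluster and intra-cluster distances. Every such tuple lies in $\Theta_i$. Our achievability results therefore apply to that model for any choice of uncertainty sets.

A test consists of a stopping time $\tau$ and a decision $\phi$. We consider sequences of tests indexed by $n$, of three kinds.

- *Fixed-length:* $\tau=n$.
- *Sequential:* for all large $n$, $\mathsf E_\theta[\tau]\le n+1$ for every $\theta$ in the model.
- *Two-phase:* sequential, with $\tau\in\{n,Kn\}$ for a given integer $K\ge1$.

The misclassification probability is $\beta_n=\max_i\sup_{\theta\in\Theta_i}\mathbb P_\theta\{\phi\ne\mathrm H_i\}$, and its exponent is $\liminf_n-\frac1n\log\beta_n$. Let $E^*_{\rm fl}$, $E^*_{\rm seq}$ and $E^*_{\rm tp}$ be the suprema of this exponent over the three kinds of tests.

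### B. General Case

The general case adds the null hypothesis $\mathrm H_{\rm r}$, under which $\theta$ belongs to
$$\Theta_{\rm r}=\{\theta:\ \mathrm{MMD}^2(Q,P_j)\ge D_1\text{ for all }j\}.$$
Here $D_1,D_2$ play the roles of $\bar D_1,\bar D_2$ in [1]. The false alarm probability is $\sup_{\theta\in\Theta_{\rm r}}\mathbb P_\theta\{\phi\ne\mathrm H_{\rm r}\}$. A pair $(E_1,E_2)$ of positive numbers is *achievable* if, for each $\eta>0$, some sequence of tests has misclassification exponent at least $E_1-\eta$ and false alarm exponent at least $E_2-\eta$.

### C. MMD Metric

Let $k(x,y)=\psi(x-y)$ be a continuous, nonnegative, positive definite kernel, where $\psi(0)=K_0>0$ and $\psi$ vanishes at infinity. The Gaussian kernel used in [1] is an example. Translation invariance and decay are needed only for the converses.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k/(2K_0)$, with feature map $\varphi$. Then $\|\varphi(x)-\varphi(y)\|\le1$ for all $x,y$. Define
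$$\rho(P,Q)=\|P\varphi-Q\varphi\|=\frac{\mathrm{MMD}(P,Q)}{\sqrt{2K_0}},\qquad a=\sqrt{\frac{D_1}{2K_0}},\qquad b=\sqrt{\frac{D_2}{2K_0}}.$$
Thus $0\le b<a<1$. We abbreviate $\rho_j=\rho(P_j,Q)$ and $\hat\rho_j=\rho(\hat P_j,\hat Q)$.

Let $\mathcal G$ be the set of functions $g=f+c$ with $\|f\|\le1$, $c\in\mathbb R$ and $0\le g\le1$. For real $s,t$, define the *weighted MMD*
$$S_{s,t}(P,Q)=\sup_{g\in\mathcal G}\{sPg-tQg\}.$$
A function in the unit ball of $\mathcal H$ has oscillation at most one, so adding a suitable constant puts it in $\mathcal G$. Hence $|Pg-Qg|\le\rho(P,Q)$ for all $g\in\mathcal G$, and $Pg-Qg=\rho(P,Q)$ for some $g\in\mathcal G$. We call this $g$ a *witness* of $(P,Q)$. In particular, $S_{1,1}=\rho$.

## III. Main Results for the Simple Case

### A. Fixed-length Test

#### 1) Test Design and Asymptotic Intuition

For $a+b<1$, define
$$E_{\rm f}=\min_{\max\{0,2a-1\}\le z\le a-b}F(z),\qquad F(z)=-\tfrac12\log(1-z^2)+2\alpha B\Big(\frac{1-z}2+a,\ \frac{1+z}2+b\Big). \tag{3}$$
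The minimizer $z_*$ is unique and interior (Appendix B). Put $x=\frac{1-z_*}2+a$, $y=\frac{1+z_*}2+b$, and
$$u=\frac12\log\frac{1+z_*}{1-z_*},\qquad v=\frac12\log\frac{x(1-y)}{y(1-x)}.$$
Our test outputs $\mathrm H_{\hat\imath}$, where
$$\hat\imath=\arg\min_{j\in[M]}S_{\alpha v,u}(\hat P_j,\hat Q). \tag{4}$$
Each score maximizes a linear function over a convex set. The weights are those of the likelihood ratio between the two least favorable tuples. The nearest-neighbor test of [1], [2] corresponds to equal weights, apart from its use of the unbiased estimator of $\mathrm{MMD}^2$.

#### 2) Theoretical Results and Discussions

Put
$$E_0=\frac{\alpha(a-b)^2}{2\alpha+1}=\frac{(\sqrt{D_1}-\sqrt{D_2})^2}{2K_0(2+1/\alpha)}.$$

**Theorem 1.**

1. *For all parameters, the nearest-neighbor test of [1] has exponent at least $E_0$.*
2. *If $a+b<1$, then $E^*_{\rm fl}\le E_{\rm f}$. If $a<1/2$, then also $E_{\rm f}\le E_0/(1-4a^2)$.*
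3. *If $a+b<1$ and $\alpha\sqrt{1-z_*^2}\ge a+b$, then for every $n$ the test (4) satisfies*
$$\beta_n\le(M-1)\exp\big\{-nE_{\rm f}+\max\{2u,v\}(\sqrt n+2\sqrt N)\big\}.$$
*Consequently, $E^*_{\rm fl}=E_{\rm f}$.*

Condition (1) gives $(a+b)^2\le1-(a-b)^2<1-z_*^2$, so it implies the hypotheses of part 3.

The exponent in [1, Theorem 1] is $g_1=(D_1-D_2)^2/(32K_0^2(1+2/\alpha))$, and
$$\frac{E_0}{g_1}=\frac{8(\alpha+2)}{(2\alpha+1)(a+b)^2}>\frac4{(a+b)^2}>1.$$
The gain is unbounded as $D_1\to0$. Part 1 is elementary: it comes from bounding deviations of the MMD rather than of its square, as is done for two-sample testing in [12]. The main content of the theorem is the exact value in part 3.

The converse uses two fixed tuples of densities. Both belong to the model of [1] in which the uncertainty sets are the balls $\{Q:\mathrm{MMD}^2(Q,P_i)\le D_2\}$. So, under the hypotheses of part 3, $E_{\rm f}$ is the largest number that can replace $g_1$ in [1, Theorem 1], for any test.

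### B. Sequential Test

#### 1) Test Design and Asymptotic Intuition

Let $\epsilon_n=n^{-1/5}$, with $n$ so large that $2\epsilon_n<a-b$. At time $n$, call an index $j$ *near* if $\hat\rho_j\le b+\epsilon_n$ and *far* if $\hat\rho_j\ge a-\epsilon_n$. If one index $i$ is near and all others are far, stop and output $\mathrm H_i$. Otherwise, continue to time $n^2$ and apply the nearest-neighbor test.

An early error requires the empirical distributions to move almost all the way to a wrong hypothesis. The use of the two times $n$ and $n^2$ follows the finite-alphabet test of Li and Wang [9].

#### 2) Theoretical Results and Discussions

For $a+b<1$, define
$$E_{\rm s}=\min_{\substack{b\le q\le1-a\\ a\le q'\le1-b}}\big\{d(q'\|q)+\alpha\,d(q'-a\,\|\,q-b)+\alpha\,d(q'+b\,\|\,q+a)\big\}. \tag{5}$$

**Theorem 2.**

1. *For all parameters, the test above meets the constraint on $\mathsf E_\theta[\tau]$ and has exponent at least $4E_0$.*
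2. *If $a+b<1$, then $E^*_{\rm seq}\le E_{\rm s}$. If $a<1/2$, then also $E_{\rm s}\le4E_0/(1-4a^2)$.*
3. *If $a+b<1$ and $\alpha\ge1$, the test has exponent $E_{\rm s}$. Consequently, $E^*_{\rm seq}=E_{\rm s}$.*

For every threshold, the exponent stated in [1, Theorem 2] is at most $(D_1-D_2)^2/(32K_0^2(1+1/\alpha))$. The value $4E_0$ exceeds this by a factor greater than $16/(a+b)^2$. Moreover, $E^*_{\rm seq}/E^*_{\rm fl}\to4$ as $D_1\to0$ for every $\alpha$, whereas the two bounds in [1] differ by a factor below two. The converse again holds within the MMD-ball model.

Some restriction on $\alpha$ is necessary in part 3 of both theorems. For $M=2$, $b=0$ and $a>1/2$, the first terms of (3) and (5) are bounded away from zero. On the other hand, Lemma 4 applied to two tuples that differ by exchanging $P_1$ and $P_2$ gives $E^*_{\rm fl}\le E^*_{\rm seq}=O(\alpha)$ as $\alpha\to0$.

### C. Two-phase Test

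#### 1) Test Design and Asymptotic Intuition

Use the same rule at time $n$. If it does not stop, apply a fixed-length test from Theorem 1 to all data at time $Kn$. The weaker of the two phases determines the exponent.

#### 2) Theoretical Results and Discussions

**Theorem 3.** *For all parameters, $\min\{4,K\}E_0\le E^*_{\rm tp}\le\min\{E^*_{\rm seq},KE^*_{\rm fl}\}$. Under the hypotheses of part 3 of Theorems 1 and 2,*
$$E^*_{\rm tp}=\min\{E_{\rm s},KE_{\rm f}\}.$$

The upper bound holds for every sequential test with $\tau\le Kn$. In the exact regime, further looks at the data therefore cannot improve the exponent.

## IV. Main Results for the General Case

For points $w=(q,p)$ and $w'=(q',p')$ of $[0,1]^2$, let $\Delta(w'\|w)=d(q'\|q)+\alpha d(p'\|p)$. Put
$$\mathcal N=\{w:|p-q|\le b\},\qquad\mathcal F=\{w:p-q\ge a\}.$$
A set in the second argument of $\Delta$ denotes the minimum over that set. Define
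$$G(E)=\min_{w:\,\Delta(w\|\mathcal F)\le E}\Delta(w\|\mathcal N),\qquad J_1=\min_{w\in\mathcal F}\Delta(w\|\mathcal N),\qquad J_2=\min_{w\in\mathcal N}\Delta(w\|\mathcal F).$$
In this section $\alpha>0$ is arbitrary. The converses refer to the full classes $\Theta_i,\Theta_{\rm r}$ and assume $D_1<\frac32K_0$, which (1) implies.

### A. Fixed-length Test

#### 1) Test Design and Asymptotic Intuition

Fix $E_2>0$ and $0<E_1'<G(E_2)$. The sets $\{w:\Delta(w\|\mathcal F)\le E_2\}$ and $\{w:\Delta(w\|\mathcal N)\le E_1'\}$ are compact, convex and disjoint. Choose $s,t,\gamma$ such that $sp-tq>\gamma$ on the first set and $sp-tq<\gamma$ on the second.

Run a test for the simple case to obtain a candidate $\hat\imath$. Output $\mathrm H_{\hat\imath}$ if
$$S_{s,t}(\hat P_{\hat\imath},\hat Q)\le\gamma, \tag{6}$$
and output $\mathrm H_{\rm r}$ otherwise. Rule (6) applies a linear test for Bernoulli data to all functions in $\mathcal G$ at once.

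#### 2) Theoretical Results and Discussions

**Theorem 4.** *A pair $(E_1,E_2)$ is achievable by fixed-length tests if*
$$E_1\le\min\{G(E_2),E^*_{\rm fl}\}. \tag{7}$$
*For $D_1<\frac32K_0$, this condition is also necessary. Moreover, $E^*_{\rm fl}\ge\min\{G(E),E\}$ for every $E>0$. Hence, when $E_1\le E_2$, condition (7) reduces to $E_1\le G(E_2)$.*

To compare with [1], put $\kappa=2\alpha/(1+\alpha)$. Pinsker's inequality and the Cauchy–Schwarz inequality give
$$\Delta(w'\|w)\ge\kappa\big((p'-q')-(p-q)\big)^2. \tag{8}$$
Therefore, for every $c\in(b,a)$, the pair
$$E_2=\kappa(a-c)^2,\qquad E_1=\min\big\{\kappa(c-b)^2,\ \max\{E_0,E_2\}\big\} \tag{9}$$
is achievable. The bound in [1, Theorem 4] with threshold $2K_0c^2$ has the same form. Its three terms are the smaller numbers $\kappa(a^2-c^2)^2/16$, $\kappa(c^2-b^2)^2/16$ and $g_1$.

### B. Sequential Test

#### 1) Test Design and Asymptotic Intuition

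Stop at time $n$ if every index is near or far and at most one is near. Output the hypothesis of the near index, or $\mathrm H_{\rm r}$ if there is none. Otherwise, continue to time $n^2$ and apply a fixed-length test with two positive exponents, which exists by (9). The first step is a two-threshold rule as in [1], with thresholds that tend to $D_2$ and $D_1$.

#### 2) Theoretical Results and Discussions

**Theorem 5.** *A pair $(E_1,E_2)$ is achievable by sequential tests if $E_1\le J_1$ and $E_2\le J_2$. For $D_1<\frac32K_0$, these conditions are also necessary.*

By (8), both $J_1$ and $J_2$ are at least $\kappa(a-b)^2$. The exponents in [1, Theorem 5] are at most $\kappa(a^2-b^2)^2/16$.

For $\alpha=1$ there are closed forms. The map $(q,p)\mapsto(1-p,1-q)$ then preserves $\Delta$, $\mathcal N$ and $\mathcal F$, so by convexity all minimizers may be taken on the line $q=1-p$. This gives
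$$J_1=2d\Big(\frac{1+a}2\Big\|\frac{1+b}2\Big),\qquad J_2=2d\Big(\frac{1+b}2\Big\|\frac{1+a}2\Big).$$
Likewise, $G\big(2d(p\|\frac{1+a}2)\big)=2d(p\|\frac{1+b}2)$ for $\frac{1+b}2\le p\le\frac{1+a}2$.

### C. Two-phase Test

#### 1) Test Design and Asymptotic Intuition

Use the preceding rule at time $n$. If it does not stop, apply the test of Theorem 4 at time $Kn$.

#### 2) Theoretical Results and Discussions

**Theorem 6.** *A pair $(E_1,E_2)$ is achievable by two-phase tests if*
$$E_2\le J_2\quad\text{and}\quad E_1\le\min\{J_1,\ KG(E_2/K),\ KE^*_{\rm fl}\}.$$
*For $D_1<\frac32K_0$, these conditions are also necessary.*

The two-phase region is thus the intersection of the sequential region with $K$ times the fixed-length region. By (9), it equals the sequential region for all sufficiently large $K$.

## V. Numerical Results

The example in [1] uses unit-variance Gaussians whose means are $1.5$ apart, a mean uncertainty of $0.1$, and the Gaussian kernel of unit bandwidth. Two such Gaussians whose means differ by $m$ have $\mathrm{MMD}^2=\frac2{\sqrt3}(1-e^{-m^2/6})$. Hence $D_1\approx0.322$ and $D_2\approx0.0019$, and (1) holds for $\alpha=1$. The table gives rounded values of the formulas for these parameters.

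| Setting | Best bound in [1] | Optimal worst-case exponent |
|---|---|---|
| Simple, fixed-length | 0.0011 | 0.050 |
| Simple, sequential | 0.0016 | 0.198 |
| General, fixed-length, $E_1=E_2$ | 0.0004 | 0.037 |
| General, sequential, $(E_1,E_2)$ | (0.0016, 0.0016) | (0.142, 0.150) |

In the simple case, the two-phase test with $K=4$ already attains the sequential optimum.

## VI. Conclusion

Under (1), and in the wider ranges stated in the theorems, we have determined the best exponents that can be guaranteed from $D_1$ and $D_2$ for all three test designs. Outside those ranges we have only bounds. In particular, the exact exponents in the simple case remain open for very short training sequences. Our exactly optimal tests use the values of $D_1$ and $D_2$. The nearest-neighbor test does not, and it is optimal to first order as $D_1\to0$. We do not know whether one fixed-length test can attain $E_{\rm f}$ for all these values simultaneously.

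## Appendix

### A. Preliminary Lemmas

For $R>0$, define the restricted Donsker–Varadhan divergence
$$I_R(V\|P)=\sup_{\|f\|\le R}\{Vf-\log Pe^f\}\ge0.$$
The expression in braces does not change when a constant is added to $f$. We may therefore substitute any combination $\sum_lc_lg_l$ with $g_l\in\mathcal G$ and $\sum_l|c_l|\le R$.

**Lemma 1.** *If $\hat P$ is the empirical distribution of $m$ i.i.d. samples from $P$, then $\mathsf E\,e^{mI_R(\hat P\|P)}\le e^{R\sqrt m}$.*

*Proof.* We use projected online gradient ascent [20]. Denote the samples by $Z_1,\dots,Z_m$. The function $\ell_t(f)=f(Z_t)-\log Pe^f$ is concave on $\mathcal H$. Its gradient $\varphi(Z_t)-P(\varphi e^f)/Pe^f$ has norm at most one.

Let $\eta=R/\sqrt m$ and $f_1=0$. Let $f_{t+1}$ be the projection of $f_t+\eta\nabla\ell_t(f_t)$ onto the ball of radius $R$. For $\|f\|\le R$, concavity gives
$$\|f_{t+1}-f\|^2\le\|f_t-f\|^2-2\eta\big(\ell_t(f)-\ell_t(f_t)\big)+\eta^2.$$
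Summing over $t$ and taking the supremum over $f$ yields $mI_R(\hat P\|P)\le\sum_t\ell_t(f_t)+R\sqrt m$. Since $f_t$ depends only on earlier samples, $e^{\ell_t(f_t)}$ has conditional mean one. Hence $\mathsf E\,e^{\sum_t\ell_t(f_t)}=1$. ∎

For a set $\mathcal J$ of at most two indices, put
$$\Sigma_R(\mathcal J)=I_R(\hat Q\|Q)+\alpha\sum_{j\in\mathcal J}I_R(\hat P_j\|P_j).$$
By Lemma 1, independence, $\alpha n\le N$ and Markov's inequality, every $\theta$ satisfies
$$\mathbb P_\theta\{\Sigma_R(\mathcal J)\ge E\}\le\exp\{-nE+R(\sqrt n+2\sqrt N)\}. \tag{10}$$
Each achievability proof below shows that an error forces some $\Sigma_R(\mathcal J)$ to be large.

Let $g$ be a witness of $(V,P)$. Substituting $4\rho(V,P)g$ and applying Hoeffding's lemma gives $I_4(V\|P)\ge2\rho(V,P)^2$. Also, $|\hat\rho_j-\rho_j|\le\rho(\hat Q,Q)+\rho(\hat P_j,P_j)$. By the Cauchy–Schwarz inequality, for $i\ne j$,
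$$\Sigma_4(\{j\})\ge\kappa(\hat\rho_j-\rho_j)^2,\qquad\Sigma_4(\{i,j\})\ge\frac{\alpha}{2\alpha+1}\big(|\hat\rho_i-\rho_i|+|\hat\rho_j-\rho_j|\big)^2. \tag{11}$$

Next, define $d_R(x'\|x)=\max_{|t|\le R}\{tx'-\log(1-x+xe^t)\}$. For $g\in\mathcal G$ we have $e^{tg}\le1+(e^t-1)g$, and so
$$I_R(V\|P)\ge d_R(Vg\|Pg). \tag{12}$$

**Lemma 2.** *Suppose that $\Delta(w'\|w)>E$ for all $(w',w)$ in a compact set $\mathcal C\subset[0,1]^2\times[0,1]^2$. Then there is a finite $R$, independent of $\theta$ and $n$, such that $\Sigma_R(\{j\})>E$ whenever some $g\in\mathcal G$ satisfies*
$$\big((\hat Qg,\hat P_jg),(Qg,P_jg)\big)\in\mathcal C.$$

*Proof.* The functions $d_R$ are continuous on $[0,1]^2$ and increase to $d$. Thus the increasing open sets $\{d_R(q'\|q)+\alpha d_R(p'\|p)>E\}$ cover $\mathcal C$, and one of them contains it. Now apply (12). ∎

**Lemma 3.** *For every $\eta>0$ there are distributions $U_0,U_1,V_2,\dots,V_M$ with densities, and a number $r\in[1-\eta,1]$, such that the mixtures $U_p=(1-p)U_0+pU_1$ satisfy*
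$$\rho(U_p,U_{p'})=r|p-p'|,\qquad D(U_{p'}\|U_p)=d(p'\|p),\qquad\rho(U_p,V_j)^2\ge1-p(1-p)-\eta,$$
*and $\rho(V_j,V_l)\ge1-\eta$ for $j\ne l$.*

*Proof.* Take uniform distributions on $M+1$ disjoint balls. As the radii shrink and the centers move apart, the Gram matrix of their embeddings in $\mathcal H$ tends to half the identity matrix. This gives the statements about $\rho$, with $r=\rho(U_0,U_1)$. The identity for $D$ holds because the supports are disjoint. ∎

The last lemma is the standard change of measure. Its sequential form goes back to Wald; see also [23].

**Lemma 4.** *Suppose that $\mathbf D(\theta'\|\theta)=D(Q'\|Q)+\alpha\sum_jD(P_j'\|P_j)$ is finite. Then*
$$\liminf_n-\tfrac1n\log\mathbb P_\theta(A_n)\le\mathbf D(\theta'\|\theta)$$
*in either of the following cases.*

1. *The event $A_n$ is determined at time $n$, and $\mathbb P_{\theta'}(A_n)\ge1/2$ for infinitely many $n$.*
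2. *The event $A_n$ is determined at a stopping time $\tau_n$ with $\mathsf E_{\theta'}[\tau_n]\le n+1$, and $\mathbb P_{\theta'}(A_n)\to1$.*

*Proof.* In case 1, fix $\eta>0$. The log-likelihood ratio of $\theta'$ to $\theta$ is at most $n(\mathbf D+\eta)$ with $\mathbb P_{\theta'}$-probability tending to one. Hence $\mathbb P_\theta(A_n)\ge e^{-n(\mathbf D+\eta)}(1/2-o(1))$ along the given subsequence.

In case 2, Wald's identity and data processing give $d(\mathbb P_{\theta'}(A_n)\|\mathbb P_\theta(A_n))\le n\mathbf D+O(1)$. The left side is at least $-\mathbb P_{\theta'}(A_n)\log\mathbb P_\theta(A_n)-\log2$. ∎

### B. Proof of Theorem 1

**Part 1.** The unbiased estimator of $\mathrm{MMD}^2(Q,P_j)$ differs from $2K_0\hat\rho_j^2$ by at most $K_0(1/n+1/N)$. An error under $\mathrm H_i$ therefore gives an index $j\ne i$ with $\hat\rho_j\le\hat\rho_i+O(n^{-1/2})$. Since $\rho_j-\rho_i\ge a-b$, inequality (11) yields $\Sigma_4(\{i,j\})\ge E_0-O(n^{-1/2})$. Apply (10) and a union bound over $j$.

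**The minimizer in (3).** For $z$ in the interior of its range, define $x,y,u,v$ as in Section III-A with $z$ in place of $z_*$. Then $1/2<y<x<1$. Put
$$A_x=1-x+xe^{-v},\qquad A_y=1-y+ye^v,\qquad\lambda=\frac{\alpha(1-e^{-v})}{A_x},\qquad\mu=\frac{\alpha(e^v-1)}{A_y}.$$
Substituting the value of $v$ gives
$$A_x=\sqrt{\tfrac{1-x}{1-y}}\,e^{-B(x,y)},\qquad A_y=\sqrt{\tfrac{1-y}{1-x}}\,e^{-B(x,y)}.$$
It follows that $\lambda=2\alpha\,\partial_xB$ and $\mu=-2\alpha\,\partial_yB$, so
$$F'(z)=\frac z{1-z^2}-\frac{\lambda+\mu}2.$$
As $z\uparrow a-b$ we have $\lambda,\mu\to0$, so $F'>0$ there. Near the left endpoint $F'<0$. Indeed, if $a<1/2$, then $z\to0$ while $\lambda$ and $\mu$ have positive limits. If $a\ge1/2$, then $x\to1$ and $\lambda\to\infty$. Since $F$ is strictly convex, its minimizer is unique and interior.

**Part 2.** Let $z=z_*$ and $q=(1-z)/2$, and let $\bar x$ attain the minimum in (2). Using Lemma 3, form three tuples whose first three coordinates are
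$$\theta:\ (U_q,U_{1-y},U_x),\qquad\theta':\ (U_{1-q},U_{1-x},U_y),\qquad\bar\theta:\ (U_{1/2},U_{1-\bar x},U_{\bar x}).$$
The remaining coordinates of each are $V_3,\dots,V_M$. By (2),
$$\mathbf D(\bar\theta\|\theta)=\mathbf D(\bar\theta\|\theta')=F(z_*).$$

Carry out this construction with $(a/r,b/r)$ in place of $(a,b)$, for small $\eta$. Then $\rho_1=b$ in $\theta$, $\rho_2=b$ in $\theta'$, and $\rho(P_1,P_2)=a+b$ in both. The two training weights differ by at least $a+b$. Each of these weights $p$ therefore satisfies
$$1-p(1-p)\ge\max\{p,1-p\}\ge a+b>(a+b)^2.$$
So, for small $\eta$, all training distributions are at mutual distance at least $a+b$. By the triangle inequality, $\theta\in\Theta_1$ and $\theta'\in\Theta_2$. Both tuples also belong to the MMD-ball model with distances $D_1,D_2$.

Under $\bar\theta$, one of the events $\{\phi\ne\mathrm H_1\}$ and $\{\phi=\mathrm H_1\}$ has probability at least $1/2$ for infinitely many $n$. The first is an error under $\theta$, and the second is an error under $\theta'$. Lemma 4 gives $E^*_{\rm fl}\le E_{\rm f}(a/r,b/r)$.

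The function $t\mapsto E_{\rm f}(ta,tb)$ is a partial minimum of a jointly convex function under linear constraints. It is thus convex, and it is finite near $t=1$, so it is continuous there. Letting $\eta\to0$ proves $E^*_{\rm fl}\le E_{\rm f}$.

Now suppose $a<1/2$. For $p,p'\in[\frac12-a,\frac12+a]$, Taylor's formula and (2) give
$$d(p'\|p)\le\frac{2(p-p')^2}{1-4a^2},\qquad B(p,p')\le\frac{(p-p')^2}{2(1-4a^2)}. \tag{13}$$
The first term of $F(z)$ equals $B(\frac{1-z}2,\frac{1+z}2)$. At $z_0=2\alpha(a-b)/(2\alpha+1)$ we obtain
$$(1-4a^2)F(z_0)\le z_0^2/2+\alpha(a-b-z_0)^2=E_0.$$

**Part 3.** Again let $z=z_*$ and $q=(1-z)/2$, and put $c=\sqrt{1-z^2}$. The equation $F'(z)=0$ reads
$$\lambda+\mu=\frac{2z}{c^2}=\frac{e^u-e^{-u}}c. \tag{14}$$
From the definitions, $\alpha/\mu=(e^v-1)^{-1}+y$ and $\alpha/\lambda=(e^v-1)^{-1}+1-x$. Their difference is $x+y-1=a+b$. Hence $\lambda>\mu$, and
$$\frac\lambda\mu-\frac\mu\lambda=(\lambda+\mu)\Big(\frac1\mu-\frac1\lambda\Big)=\frac{a+b}{\alpha c}\,(e^u-e^{-u}). \tag{15}$$
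The hypothesis $\alpha c\ge a+b$ now gives $\lambda/\mu\le e^u$. Together with (14), this yields
$$\lambda>\mu\ge\frac{\lambda+\mu}{1+e^u}=\frac{1-e^{-u}}c. \tag{16}$$

We claim that
$$\frac{e^{u(s-t)}}c\le1+\lambda(s-q)-\mu(t-1+q)\qquad\text{for all }(s,t)\in[0,1]^2. \tag{17}$$
The left side is convex and the right side is affine, so it suffices to check the corners. By (14), both sides equal $e^{-u}/c=1/(1+z)$ at $(0,1)$, and both equal $e^u/c=1/(1-z)$ at $(1,0)$. At $(0,0)$ and $(1,1)$ the left side is $1/c$. The right side is $e^{-u}/c+\mu$ and $e^{-u}/c+\lambda$, respectively. These two cases follow from (16).

Suppose that $\theta\in\Theta_i$ and that the test selects $j\ne i$. Let $f\in\mathcal G$ be a witness of $(P_j,Q)$, and fix $\eta>0$. By (4), some $g\in\mathcal G$ satisfies
$$\alpha v\hat P_jf-u\hat Qf\le\alpha v\hat P_ig-u\hat Qg+\eta.$$
Let $R=\max\{2u,v\}$. Substitute $u(f-g)$, $vg$ and $-vf$ in the three terms of $\Sigma_R(\{i,j\})$. This gives
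$$\Sigma_R(\{i,j\})\ge-\eta-\log Qe^{u(f-g)}-\alpha\log P_ie^{vg}-\alpha\log P_je^{-vf}. \tag{18}$$
Since $\rho_i\le b$ and $\rho_j\ge a$, we have $P_ig-y\le Qg-1+q$ and $P_jf-x\ge Qf-q$. Now use (17), the bound $e^{tg}\le1+(e^t-1)g$, and tangent lines to the logarithm:
$$\begin{aligned}
\log Qe^{u(f-g)}&\le\log c+\lambda(Qf-q)-\mu(Qg-1+q),\\
\alpha\log P_ie^{vg}&\le\alpha\log A_y+\mu(P_ig-y)\le\alpha\log A_y+\mu(Qg-1+q),\\
\alpha\log P_je^{-vf}&\le\alpha\log A_x-\lambda(P_jf-x)\le\alpha\log A_x-\lambda(Qf-q).
\end{aligned}$$
The right sides add up to $\log c-2\alpha B(x,y)=-E_{\rm f}$. As $\eta$ is arbitrary, (18) gives $\Sigma_R(\{i,j\})\ge E_{\rm f}$. Inequality (10) and a union bound over $j$ finish the proof. ∎

### C. Proofs of Theorems 2 and 3

**Theorem 2, part 1.** If $|\hat\rho_j-\rho_j|\le\epsilon_n$ for all $j$, the test stops at time $n$. By (10) and (11),
$$\mathbb P_\theta\{\tau>n\}\le M\exp\{-\kappa n^{3/5}+O(\sqrt n)\}=o(n^{-2}),$$
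uniformly in $\theta$. Thus $\mathsf E_\theta[\tau]\le n+1$ for large $n$.

By Theorem 1, an error at time $n^2$ has probability at most $e^{-n^2(E_0-o(1))}$, which does not affect the exponent. If the test outputs $\mathrm H_j$ at time $n$ under $\mathrm H_i$, with $j\ne i$, then both $\hat\rho_i-\rho_i$ and $\rho_j-\hat\rho_j$ are at least $a-b-\epsilon_n$. By (10) and (11), this event has exponent at least $4E_0$.

**Part 2.** Let $(q,q')$ attain (5). Form the tuples
$$\theta:\ (U_q,U_{q-b},U_{q+a}),\qquad\theta':\ (U_{q'},U_{q'-a},U_{q'+b}),$$
each followed by $V_3,\dots,V_M$. Then $\mathbf D(\theta'\|\theta)=E_{\rm s}$. As in Appendix B, carry this out with $(a/r,b/r)$, so that $\theta\in\Theta_1$ and $\theta'\in\Theta_2$.

For a test with positive exponent, $\mathbb P_{\theta'}\{\phi=\mathrm H_2\}\to1$. Lemma 4 then bounds its exponent by $E_{\rm s}(a/r,b/r)$. The same convexity argument as before lets $r\to1$. For $a<1/2$, the last assertion follows from (13) with $q=(1-z_0)/2$ and $q'=(1+z_0)/2$.

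**Part 3.** Let $(q,q')$ attain (5), and put
$$p_1=q-b,\qquad p_1'=q'-a,\qquad p_2=q+a,\qquad p_2'=q'+b.$$

*Step 1: multipliers.* We show that $0<q<q'<1$ and that there are $\lambda_1,\lambda_2,\sigma_1,\sigma_2\ge0$ with the following three properties. First,
$$\lambda_1+\lambda_2=\Lambda:=\frac{q'-q}{q(1-q)},\qquad\sigma_1+\sigma_2=\sigma:=\log\frac{q'(1-q)}{q(1-q')}.$$
Second, for $l=1,2$ and all $p,p'\in[0,1]$,
$$\alpha d(p'\|p)\ge\alpha d(p_l'\|p_l)+\lambda_l(p-p_l)-\sigma_l(p'-p_l'). \tag{19}$$
Third,
$$\lambda_1(1-e^{-\sigma_2})\le\lambda_2(e^{\sigma_1}-1),\qquad\lambda_2(1-e^{-\sigma_1})\le\lambda_1(e^{\sigma_2}-1). \tag{20}$$
Note that $(-\Lambda,\sigma)$ is the gradient of $d(q'\|q)$ with respect to $(q,q')$.

Suppose first that the minimizer is interior. Let $(\lambda_l,-\sigma_l)$ be the gradient of $\alpha d(p_l'\|p_l)$ with respect to $(p_l,p_l')$. Stationarity gives the two sums, and convexity gives (19).

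We have $p_1-p_1'=p_2-p_2'=a-b-(q'-q)$. If this number were nonpositive, then $\sigma_1+\sigma_2\le0<\sigma$, a contradiction. So all four multipliers are positive and $q'>q$. With $t_l=\sigma_l/\alpha$, a direct computation gives
$$\lambda_l=\frac{\alpha(p_l-p_l')}{p_l(1-p_l)}=\frac{\alpha(1-e^{-t_l})}{1-p_l+p_le^{-t_l}}.$$
The last denominator lies in $[e^{-t_l},1]$. Since $\alpha\ge1$, Bernoulli's inequality yields
$$1-e^{-\sigma_l}\le\alpha(1-e^{-t_l})\le\lambda_l\le\alpha(e^{t_l}-1)\le e^{\sigma_l}-1.$$
These bounds imply (20).

Now suppose that the minimizer is on the boundary. If $q$ were interior to its range, the derivative in $q'$ would tend to $-\infty$ at $q'=a$ and to $+\infty$ at $q'=1-b$. Then $q'$ would be interior as well. Hence $q=b$ or $q=1-a$. Finiteness of the objective forces $(q,q')=(b,a)$ or $(q,q')=(1-a,1-b)$.

In both cases $b>0$. Indeed, if $b=0$, the first corner has infinite cost, and at the second corner the derivative in the direction $(-1,-1)$ is $-\infty$. Thus $0<q<q'<1$.

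At either corner, one pair $(p_l,p_l')$ is an interior point of the diagonal, where $d$ has zero gradient. Give this pair the multipliers $(0,0)$. The other pair is $(0,0)$ or $(1,1)$. Give it the multipliers $(\Lambda,\sigma)$. By optimality, the directional derivatives of $\alpha d$ at this second pair dominate the linear form $(\Lambda,-\sigma)$ in every direction into $[0,1]^2$. Convexity then gives (19). Both sides of each inequality in (20) vanish. This completes Step 1.

*Step 2: two consequences.* Let $Z=1+q(e^\sigma-1)$. Then $Z\Lambda=e^\sigma-1$ and $d(q'\|q)=\sigma q'-\log Z$. For all $(s_1,s_2)\in[0,1]^2$,
$$e^{\sigma_1s_1+\sigma_2s_2}\le1+Z(\lambda_1s_1+\lambda_2s_2)=Z\Big(1+\sum_l\lambda_l(s_l-q)\Big). \tag{21}$$
By convexity it suffices to check the corners. Equality holds at $(0,0)$ and $(1,1)$. At the other two corners, multiplying by $\Lambda$ and rearranging gives exactly (20).

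Next, add $\sigma_lp'$ to both sides of (19) and minimize over $p'$. This gives
$$-\alpha\log\big(1-p+pe^{-\sigma_l/\alpha}\big)\ge\alpha d(p_l'\|p_l)+\lambda_l(p-p_l)+\sigma_lp_l'.$$
Let $R=\sigma$, so that $R\ge\sigma_l/\alpha$. Taking $t=-\sigma_l/\alpha$ in the definition of $d_R$ shows that (19) remains true with $d_R$ on its left side.

*Step 3: the error event.* After relabeling, suppose that $\theta\in\Theta_1$ and that the test outputs $\mathrm H_2$ at time $n$. Let $h_1$ be a witness of $(\hat Q,\hat P_1)$, and let $h_2$ be a witness of $(P_2,Q)$. We know that $\rho_1\le b$, $\rho_2\ge a$, $\hat\rho_1\ge a-\epsilon_n$ and $\hat\rho_2\le b+\epsilon_n$. Hence, for $l=1,2$,
$$P_lh_l-p_l\ge Qh_l-q,\qquad\hat P_lh_l-p_l'\le\hat Qh_l-q'+\epsilon_n.$$
By (12) and Step 2,
$$\alpha I_R(\hat P_l\|P_l)\ge\alpha d(p_l'\|p_l)+\lambda_l(Qh_l-q)-\sigma_l(\hat Qh_l-q'+\epsilon_n).$$
Substituting $\sigma_1h_1+\sigma_2h_2$ in $I_R(\hat Q\|Q)$, and using (21) and $\log(1+\xi)\le\xi$, gives
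$$I_R(\hat Q\|Q)\ge d(q'\|q)+\sum_l\sigma_l(\hat Qh_l-q')-\sum_l\lambda_l(Qh_l-q).$$
Adding the three inequalities yields $\Sigma_R(\{1,2\})\ge E_{\rm s}-\sigma\epsilon_n$. Inequality (10) and a union bound prove part 3. ∎

**Theorem 3.** The stopping time bound is the one proved above. The error probability is at most the probability of an error at time $n$ plus the error probability of the fixed-length test at time $Kn$. Theorems 1 and 2 give both lower bounds.

Conversely, a two-phase test is sequential, so $E^*_{\rm tp}\le E^*_{\rm seq}$. A sequence of tests with $\tau\le Kn$ and exponent $E$ also defines a fixed-length test for each length $m$, by taking $n=\lfloor m/K\rfloor$. These tests have exponent $E/K$, so $E\le KE^*_{\rm fl}$. ∎

### D. Proof of Theorem 4

**Achievability.** Take $E_1'$ and $s,t,\gamma$ as in Section IV-A.

Suppose that $\rho_j\le b$ and $S_{s,t}(\hat P_j,\hat Q)>\gamma$. Then some $g\in\mathcal G$ satisfies the condition of Lemma 2 with $\mathcal C=\{sp-tq\ge\gamma\}\times\mathcal N$. On this set $\Delta>E_1'$. By (10), the event has probability at most $e^{-nE_1'+O(\sqrt n)}$, uniformly in $\theta$.

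Suppose instead that $\rho_j\ge a$ and $S_{s,t}(\hat P_j,\hat Q)\le\gamma$. Then a witness of $(P_j,Q)$ satisfies the condition with $\mathcal C=\{sp-tq\le\gamma\}\times\mathcal F$. On this set $\Delta>E_2$, so the event has probability at most $e^{-nE_2+O(\sqrt n)}$.

A false alarm requires the second event for some $j$. A misclassification under $\mathrm H_i$ requires either $\hat\imath\ne i$ or the first event for $j=i$. Let $E_1'\uparrow G(E_2)$, and choose the simple-case test with exponent arbitrarily close to $E^*_{\rm fl}$. This proves that (7) is sufficient.

In the simple case, consider the test that outputs the smallest $j$ with $S_{s,t}(\hat P_j,\hat Q)\le\gamma$, and any index if there is none. Its exponent is at least $\min\{E_1',E_2\}$. Hence $E^*_{\rm fl}\ge\min\{G(E_2),E_2\}$.

**Converse.** Replacing the decision $\mathrm H_{\rm r}$ by $\mathrm H_1$ gives a test for the simple case, so $E_1\le E^*_{\rm fl}$.

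Suppose that $E_1>G(E_2)$. The function $G$ is finite and convex on $[0,\infty)$, and hence continuous at $E_2>0$. So there are $w\in[0,1]^2$, $w_0\in\mathcal N$ and $w_1\in\mathcal F$ with
$$\Delta(w\|w_0)<E_1,\qquad\Delta(w\|w_1)<E_2.$$
Move $w$ and $w_0$ slightly toward $(\frac12,\frac12)$. Move $w_1$, in the same proportion, toward an interior point of $\mathcal F$. By joint convexity, both strict inequalities survive. All three points now lie in $(0,1)^2$, and $w_1$ satisfies $p-q>a$.

To a point $(q,p)$ associate the tuple $\theta(q,p)=(U_q,U_p,V_2,\dots,V_M)$. This map turns $\Delta$ into $\mathbf D$. The assumption $D_1<\frac32K_0$ means $a^2<3/4$, while $\rho(U_q,V_j)^2\ge3/4-\eta$. For small $\eta$, it follows that $\theta(w_0)\in\Theta_1$ and $\theta(w_1)\in\Theta_{\rm r}$.

Under $\theta(w)$, one of the events $\{\phi\ne\mathrm H_1\}$ and $\{\phi=\mathrm H_1\}$ has probability at least $1/2$ for infinitely many $n$. By Lemma 4, every sequence of tests has misclassification exponent at most $\Delta(w\|w_0)$ or false alarm exponent at most $\Delta(w\|w_1)$. Thus $(E_1,E_2)$ is not achievable. ∎

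### E. Proofs of Theorems 5 and 6

**Theorem 5, achievability.** The stopping time and the errors at time $n^2$ are handled as in Appendix C. Fix $E_1<J_1$ and $E_2<J_2$. By lower semicontinuity and compactness, there is $\epsilon>0$ such that
$$\Delta>E_1\ \text{ on }\ \{p-q\ge a-\epsilon\}\times\mathcal N,\qquad\Delta>E_2\ \text{ on }\ \{|p-q|\le b+\epsilon\}\times\mathcal F.$$
Take $n$ so large that $\epsilon_n\le\epsilon$.

Under $\mathrm H_i$, an error at time $n$ requires that $i$ be far. A witness of $(\hat P_i,\hat Q)$ then satisfies the condition of Lemma 2 for the first set. Under $\mathrm H_{\rm r}$, an error at time $n$ requires that some $j$ be near. A witness of $(P_j,Q)$ then satisfies the condition for the second set. Inequality (10) gives the exponents $E_1$ and $E_2$.

**Theorem 5, converse.** Take $w_0\in\mathcal N$ and $w_1\in\mathcal F$ in $(0,1)^2$, where $w_1$ satisfies $p-q>a$. As in Appendix D, $\theta(w_0)\in\Theta_1$ and $\theta(w_1)\in\Theta_{\rm r}$ for small $\eta$. If both exponents are positive, the test is correct with probability tending to one under each of these tuples. Lemma 4, applied in both directions, gives
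$$E_1\le\Delta(w_1\|w_0),\qquad E_2\le\Delta(w_0\|w_1).$$
By the perturbation used in Appendix D, the infima of the right sides over such pairs are $J_1$ and $J_2$. ∎

**Theorem 6.** Each error probability is at most the sum of the corresponding error probabilities of the two phases. The first phase achieves $(J_1,J_2)$. The second achieves $K$ times any pair satisfying (7). This proves sufficiency.

Conversely, a two-phase test is sequential, so Theorem 5 applies to it. As in the proof of Theorem 3, it also yields fixed-length tests that achieve $(E_1/K,E_2/K)$, and Theorem 4 applies to these. ∎
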